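# Longer Memory Replaces Foresight: Exact Worst-Case Guarantees for Long-Term Fair Resource Allocation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Radio controllers are expected to share throughput and energy fairly over time, on traffic that follows no statistical model. Known guarantees restrict the traffic, cover only $\alpha<1$, or deteriorate with the size or dynamic range of the system. This paper compares an online policy whose utilities are averaged with time constant $\tau$ to a clairvoyant plan whose utilities are averaged with time constant $\sigma\le\tau$. It determines the exact worst-case factor between the two, in the inequality that defines $\alpha$-fairness, for every $\alpha$ and for both utilities and costs. For proportional fairness the factor is $(\tau-1)/(\tau-\sigma)$, for any number of agents and any trace. The proportional fair scheduler attains it, and no online policy does better. We then give an optimal policy for general averaging windows, with a closed-form factor for log-convex ones. Finally, we show that $\alpha$-fair welfare has a phase transition at $\tau\approx\alpha\sigma$. With longer memory the competitive ratio is constant. With shorter memory it is a power of the number of agents, whose exponent we determine.

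## 1 Introduction

### 1.1 Background & Motivation

Aslan et al. [1] design O-RAN controllers that are $\alpha$-fair to base stations and $\beta$-fair to servers over a long horizon, and that exploit next-slot predictions. Their regret bounds contain residual terms which depend on the adversary and survive even perfect predictions. In their trace-driven experiment, the residual does not vanish.

This obstacle is inherent, since vanishing horizon-fair regret is impossible against an unrestricted adversary [2]. A constant approximation factor is available for $\alpha<1$ [3, 4]. For proportional fairness, the default choice in [1], the ratio to a clairvoyant allocation already grows linearly with the number of agents [5].

The hard traces share one mechanism. An agent is about to lose service, a clairvoyant plan serves it in advance, and the metric credits that early service throughout the outage. The damage should therefore depend on how long service is remembered. In a radio network this is a design parameter: control loops run on several time scales, and schedulers keep moving averages with adjustable time constants. We ask *how much memory is needed to make up for not knowing the future*.

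### 1.2 Methods & Contributions

We leave the trace and the clairvoyant plan unrestricted, and let the online policy average over a longer window than the plan. This is resource augmentation in the sense of Sleator and Tarjan [6], with memory as the resource. We keep the primal-dual template of [1], but replace the learned dual variables by explicit prices. The price of an agent is what one unit of service would be worth if the agent were cut off immediately afterwards. The results are as follows.

- **The exact factor (Theorems 1 and 2).** For exponential averages, the optimal factor $c^\star$ is given by
$$\frac1{c^\star}=1-(\sigma-1)\Big[\Big(\frac{\tau}{\tau-1}\Big)^{\alpha}-1\Big]\approx1-\frac{\alpha\sigma}{\tau}.$$
No finite factor exists when the exact expression is nonpositive. The same formula with $\alpha<0$ covers convex costs such as energy. One policy attains these factors for all agents together, even when their exponents, weights and windows differ.

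- **General windows (Theorem 3).** For proportional fairness we give an optimal policy for general window shapes. If the policy's window $a$ is log-convex and the plan's window is $b$, the optimal factor is $\sum_s b_s/(a_s+a_{s+1}+\cdots)$.

- **A phase transition for welfare (Theorem 4).** With $N$ agents, $\alpha>1$ and a parameter $\rho\approx\sigma/\tau$, the optimal competitive ratio is constant if $\alpha\rho<1$. Otherwise it equals $N^{(\alpha\rho-1)/(\alpha-1)}$ up to logarithmic factors. Exact forecasts of any fixed range leave this exponent unchanged.

**Notation.** Sums over $t$ run from $1$ to $T$, and sums over $i$ run over all agents. For a sequence $a$ we write $\bar a_s=\sum_{r\ge s}a_r$.

**Outline of Paper.** Sec. 2 discusses earlier work and Sec. 3 sets up the model. Sec. 4 treats exponential averages, Sec. 5 general windows, and Sec. 6 welfare. Deferred proofs are in the Appendix.

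## 2 Literature Review

### 2.1 Fair Scheduling in Radio Networks

Proportional and $\alpha$-fair allocations are defined by a variational inequality [7, 8]. The proportional fair scheduler pursues them through exponential averages [9], and its multicarrier form maximizes the sum of the logarithms of the updated averages [10]. Its asymptotic optimality is known for stationary channels [11, 12]. Andrews and Zhang [13] study adversarial channels, and Altman et al. [14] study fairness on several time scales.

Comparing with a benchmark that works on a shorter time scale is an established idea. The closest instance is Neely's universal scheduling [15], which competes on arbitrary traces with frame-by-frame lookahead. Windowed benchmarks also appear for long-term constraints [16, 17]. Those bounds are additive and depend on the magnitude of the per-slot quantities. Our factor is scale-free and exactly optimal.

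### 2.2 Fairness & Online Algorithms

The horizon-fair regret bounds of [1, 2] vanish under a sublinear perturbation budget. Without one, a factor $1/(1-\alpha)$ on the utilities is achievable for $\alpha<1$ [3, 4]. For $\ell_p$ load balancing the ratio is $\Theta(p)$ [18]. Our formula tends to $1/(1-\alpha)$ and to a cost inflation of $p$ when $\sigma=\tau\to\infty$.

For Nash welfare and stronger criteria, existing results use predictions of total value, normalized valuations, seed utilities or bounded value ratios [5, 19, 20, 21]. Their ratios grow with the size or range of the instance. The approximate form of the proportional fairness inequality that we use appears in [19]. Minimax optimality of water-filling for equity objectives is studied in [22].

Our lower bounds adapt the random elimination of agents from [23], with geometrically growing values as in [5] for Nash welfare. Sec. 5 relies on a theorem of Kaluza [24].

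## 3 System Model and Fairness Gap

### 3.1 Model & Problem Statement

There are $N$ agents, such as base stations and servers. In slot $t$ the controller selects $x_t$ from a compact convex set $\mathcal X$, for instance the assignment multi-simplex of [1]. Agent $i$ receives $u_{it}(x_t)$, where $u_{it}:\mathcal X\to[0,M]$ is continuous and $M\ge1$. The sequence of these functions is the *trace*, and it is arbitrary.

Agent $i$ evaluates its average through
$$F_i(y)=w_if_{\alpha_i}(y),\qquad f_\alpha(y)=\frac{y^{1-\alpha}-1}{1-\alpha},\qquad f_1(y)=\ln y .$$
There are two kinds of agents.

- A *utility agent* has concave $u_{it}$, $w_i>0$ and $\alpha_i\ge0$.
- A *cost agent* has convex $u_{it}$, $w_i<0$ and $\alpha_i\le0$.

In both cases $F_i$ is concave and $F_i'(y)=w_iy^{-\alpha_i}$. The two-sided criterion of [1] has two groups of utility agents, for throughput and for energy savings. Cost agents let us also treat energy consumption directly.

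A *plan* is any sequence $z_1,\dots,z_T\in\mathcal X$, chosen with knowledge of the whole trace. We abbreviate $u_{it}=u_{it}(x_t)$ and $v_{it}=u_{it}(z_t)$. Fix integers $1\le\sigma_i\le\tau_i$ with $\tau_i\ge2$, and put $\gamma_i=1-1/\tau_i$ and $\delta_i=1-1/\sigma_i$. The averages of the policy and of the plan are
$$U_{it}=\gamma_iU_{i,t-1}+\frac{u_{it}}{\tau_i},\qquad V_{it}=\delta_iV_{i,t-1}+\frac{v_{it}}{\sigma_i},\qquad U_{i0}=V_{i0}=1. \tag{1}$$

Given factors $c_i>0$, the *fairness gap* is
$$\mathcal G_T=\frac1T\sum_t\sum_iF_i'(U_{it})\Big(\frac{V_{it}}{c_i}-U_{it}\Big). \tag{2}$$
With $c_i=1$, the condition $\mathcal G_T\le0$ is the defining inequality of $\alpha$-fairness [7, 8], applied to all agent-slot pairs. For unweighted proportional fairness, $\mathcal G_T\le0$ says that the mean of $V_{it}/U_{it}$ is at most $c$. By concavity, the gap also bounds the welfare regret:
$$\frac1T\sum_t\sum_i\big[F_i(V_{it}/c_i)-F_i(U_{it})\big]\le\mathcal G_T. \tag{3}$$

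A policy is *informed* if it knows the functions of slot $t$, but no later ones, when it selects $x_t$. This corresponds to exact next-slot predictions, or to a scheduler with current channel reports. Lower bounds for informed policies also hold for policies that know less.

For agents with common parameters, a factor $c$ is *attainable* if, for every $N$, $\mathcal X$ and $M$, some informed policy satisfies
$$\limsup_{T\to\infty}\ \sup_{\text{trace, plan}}\ \mathbb E\,\mathcal G_T\le0 .$$
The expectation is over the policy's randomness. A smaller $c$ is a stronger guarantee for utility agents, and a larger $c$ is stronger for cost agents.

### 3.2 Reformulation & Solution Approach

We use the prices $\theta_{it}=F_i'(U_{it})$ and the concave proxy function
$$\Psi_t(x)=\sum_i\tau_iF_i\Big(\gamma_iU_{i,t-1}+\frac{u_{it}(x)}{\tau_i}\Big).$$
The *primal regret* against a plan is
$$\mathcal R_T^x=\sum_t\sum_i\theta_{it}(v_{it}-u_{it}).$$
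The gap then splits as
$$T\mathcal G_T=\mathcal R_T^x+\sum_i\sum_t\theta_{it}\Big(\frac{V_{it}}{c_i}-v_{it}\Big)+\sum_i\sum_t\theta_{it}(u_{it}-U_{it}). \tag{4}$$
Only the first term depends on the quality of the decisions. We bound the other two for each agent separately.

## 4 The Pricing Policy and Its Optimality

### 4.1 Primal and One-Agent Bounds

**Lemma 1.** *If $x_t$ maximizes $\Psi_t$, then $\sum_i\theta_{it}(v_{it}-u_{it})\le0$ for every plan.*

*Proof.* At $(1-\varepsilon)x_t+\varepsilon z_t$, a utility agent receives at least $u_{it}+\varepsilon(v_{it}-u_{it})$, and a cost agent at most this amount. Hence
$$\sum_i\tau_iF_i(U_{it})\ge\sum_i\tau_iF_i\big(U_{it}+\varepsilon(v_{it}-u_{it})/\tau_i\big).$$
Differentiate at $\varepsilon=0$, noting that $U_{it}>0$. ∎

Dropping the agent index, define
$$\lambda=\delta\gamma^{-\alpha},\qquad c^\star=(1-\delta)\sum_{s\ge0}\lambda^s. \tag{5}$$
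Thus $c^\star=(1-\delta)/(1-\lambda)$ if $\lambda<1$, which is the formula of Sec. 1.2, and $c^\star=\infty$ otherwise. For $\alpha=1$ and $\sigma<\tau$ it equals $(\tau-1)/(\tau-\sigma)$.

**Lemma 2.** *For each agent and arbitrary decisions,*
$$\theta_tV_t\le\lambda\,\theta_{t-1}V_{t-1}+\theta_tv_t/\sigma, \tag{6}$$
$$\sum_t\theta_t(u_t-U_t)\le(\tau-1)F(U_T). \tag{7}$$

*Proof.* Since $U_t\ge\gamma U_{t-1}$ and $F'$ is nonincreasing, we have $\theta_t\le F'(\gamma U_{t-1})=\gamma^{-\alpha}\theta_{t-1}$. Multiplying the recursion for $V_t$ by $\theta_t$ and using $V_{t-1}\ge0$ gives (6).

By (1), $u_t-U_t=(\tau-1)(U_t-U_{t-1})$. By concavity, $F'(U_t)(U_t-U_{t-1})\le F(U_t)-F(U_{t-1})$. Summing and using $F(1)=0$ gives (7). ∎

### 4.2 Window-Fair Allocation Policy

> **Algorithm 1: Window-Fair Allocation**
>
> 1. Set $U_{i0}=1$ for all $i$.
> 2. For $t=1,2,\dots$:
>    - If the functions of slot $t$ are known, choose $x_t\in\arg\max_x\Psi_t(x)$. Otherwise take $x_t$ from an online learner.
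>    - Observe the functions, update $U_{it}$ by (1), and set $\theta_{it}=w_iU_{it}^{-\alpha_i}$.
>    - If a learner is used, pass it the concave reward $x\mapsto\sum_i\theta_{it}u_{it}(x)$.

The algorithm does not use $\sigma_i$, $M$ or $T$.

**Theorem 1.** *Suppose $\lambda_i<1$ and set $c_i=c_i^\star$ for all $i$. For every trace, plan and $T$,*
$$\mathcal G_T\le\frac{\mathcal R_T^x}{T}+\frac1T\sum_iB_i .$$
*Here $B_i=w_i\big(\sigma_i+\tau_if_{\alpha_i}(M)\big)$ for a utility agent and $B_i=|w_i|\big(\sigma_iM^{1-\alpha_i}+\tau_i\big)$ for a cost agent. The informed version of Algorithm 1 has $\mathcal R_T^x\le0$.*

*Proof.* Fix an agent. Summing (6) and using $\theta_0V_0=w$ gives
$$(1-\lambda)\sum_t\theta_tV_t\le\lambda(w-\theta_TV_T)+\frac1\sigma\sum_t\theta_tv_t .$$
Multiply by $\sigma$ and note that $\sigma(1-\lambda)=1/c^\star$. Together with (7), this bounds the agent's contribution to the last two terms of (4) by
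$$\lambda\sigma(w-\theta_TV_T)+(\tau-1)F(U_T).$$
For a utility agent, $\theta_TV_T\ge0$ and $F(U_T)\le wf_\alpha(M)$. For a cost agent, $w<0$, $-\theta_TV_T\le|w|M^{1-\alpha}$ and $F(U_T)\le|w|$. In both cases the contribution is at most $B_i$. The last claim is Lemma 1. ∎

The next result shows that these factors cannot be improved.

**Theorem 2.** *Let all agents have the same parameters. For utility agents, no factor $c<c^\star$ is attainable. For cost agents, no factor $c>c^\star$ is attainable. Both statements hold already for linear functions on a simplex.*

We use the following random *outage trace*. Its parameters are integers $N>P\ge1$ and a supply sequence $y_t\ge0$, and $\mathcal X$ is the simplex in $\mathbb R^N$.

Let $\mathcal O_t$ be the set of agents other than $J_{t-1},\dots,J_{t-P}$, ignoring indices below $1$, and let $n_t=|\mathcal O_t|\ge N-P$. Agents outside $\mathcal O_t$ receive $0$, while
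$$u_{it}(x)=Ny_t\Big(x_i+\frac1{n_t}\sum_{j\notin\mathcal O_t}x_j\Big)\qquad(i\in\mathcal O_t).$$
Then $J_t$ is drawn uniformly from $\mathcal O_t$. The plan gives the whole supply $Ny_t$ to $J_t$. Three facts hold for every informed policy:

1. The amounts received in slot $t$ sum to $Ny_t$.
2. Given $J_1,\dots,J_{t-1}$ and $x_1,\dots,x_t$, the agent $J_t$ is uniform on $\mathcal O_t$.
3. The agent $J_t$ receives nothing in slots $t+1,\dots,t+P$.

*Proof of Theorem 2.* Take $y_t\equiv1$ and, without loss of generality, $|w|=1$. Then $M=N$ and $\sum_iU_{it}=N$. Moreover, $U_{J_t,t+s}=\gamma^sU_{J_t,t}$ for $0\le s\le P$. Put
$$S_t=\mathbb E\big[NU_{J_t,t}^{-\alpha}\big]=\mathbb E\Big[\frac N{n_t}\sum_{i\in\mathcal O_t}U_{it}^{-\alpha}\Big].$$
It suffices to show that $\mathbb E\,\mathcal G_T$ stays bounded away from zero on this random trace.

*Utility agents.* Let $c_P=(1-\delta)\sum_{s=0}^P\lambda^s$. The plan's delivery in slot $t$ adds $N(1-\delta)\delta^s$ to $V_{J_t,t+s}$. Therefore
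$$\mathbb E\sum_{t,i}U_{it}^{-\alpha}V_{it}\ge c_P\sum_{t\le T-P}S_t+\frac1\sigma\sum_{t>T-P}S_t .$$
Let $D_t=\mathbb E\sum_{i\in\mathcal O_t}U_{it}^{1-\alpha}$. The numbers $U_{it}$ and $U_{it}^{-\alpha}$ are oppositely ordered, and $\sum_{i\in\mathcal O_t}U_{it}\le N$. Chebyshev's sum inequality thus gives $D_t\le S_t$.

The outage of $J_t$ contributes to $\mathbb E\sum_{t,i}U_{it}^{1-\alpha}$ at most
$$\sum_{s=1}^P\gamma^{(1-\alpha)s}\,\frac{D_t}{n_t}\le\eta D_t,\qquad \eta=\frac{P\gamma^{-\alpha P}}{N-P}.$$
Combining these estimates,
$$T\,\mathbb E\,\mathcal G_T\ge\Big(\frac{c_P}{c}-1-\eta\Big)\sum_{t\le T-P}S_t+\sum_{t>T-P}\Big(\frac{S_t}{c\sigma}-(1+\eta)D_t\Big).$$
Since $c<c^\star$, we can choose first $P$ and then $N$ so that the first coefficient is positive. Also $S_t\ge N^{1-\alpha}$.

The function $y^{-\alpha}\big(1/(c\sigma)-(1+\eta)y\big)$ is bounded below on $(0,N]$. Hence the last sum is bounded below independently of $T$, and $\liminf_T\mathbb E\,\mathcal G_T>0$.

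*Cost agents.* Put $\beta=-\alpha\ge0$ and $E_t=\mathbb E\sum_iU_{it}^{1+\beta}$. Jensen's inequality gives $E_t\ge N$. Chebyshev's inequality gives $\sum_iU_{it}^\beta\le\sum_iU_{it}^{1+\beta}$, so $S_t\le E_tN/(N-P)$.

For the initial values, and for lags larger than $P$, we use $U_{it}^\beta\le N^\beta$. This yields
$$\mathbb E\sum_{t,i}U_{it}^\beta V_{it}\le\sigma N^{1+\beta}+\sum_t\big(c^\star S_t+N^{1+\beta}\delta^P\big).$$
Consequently,
$$T\,\mathbb E\,\mathcal G_T\ge\Big(1-\frac{c^\star N}{c(N-P)}-\frac{N^\beta\delta^P}{c}\Big)\sum_tE_t-\frac{\sigma N^{1+\beta}}c .$$
Since $c>c^\star$, the coefficient is positive for $P=\lceil\sqrt N\rceil$ and large $N$. ∎

**Discussion.** For $\alpha=1$, informed Algorithm 1 is the proportional fair scheduler in the form of [10], with time sharing. It is therefore exactly worst-case optimal for criterion (2). Doubling the memory gives a factor below $2$, and a tenfold memory gives a factor below $10/9$. The range $M$ enters only through a transient of order $\tau(1+\ln M)/T$ per agent.

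The textbook gradient rule maximizes $\sum_iF_i'(\gamma U_{i,t-1})u_{it}(x)$ instead of $\Psi_t$. Consider utility agents with common parameters, and suppose that $U_{it}\le(1+\varepsilon)\gamma U_{i,t-1}$ always. Then $\sum_i\theta_{it}v_{it}\le(1+\varepsilon)^\alpha\sum_i\theta_{it}u_{it}$, and the proof of Theorem 1 gives the factor $(1+\varepsilon)^\alpha c^\star$. This variant needs neither a convex decision set nor concave utilities.

In the information model of [1], the controller only has predictions $\tilde g_t$ of the gradients $g_t=\sum_i\theta_{it}\nabla u_{it}(x_t)$. The optimistic learner of [1, Sec. 4] then gives
$$\mathcal R_T^x=O\Big(\sqrt{\textstyle\sum_t\|g_t-\tilde g_t\|^2}\Big)$$
against constant plans, and Theorem 1 applies without a residual term.

The guarantee also transfers to the policy's horizon averages. By (1), $\sum_tU_{it}\le\tau_i+\sum_tu_{it}$. For a utility agent, Jensen's inequality therefore gives
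$$F_i\Big(\frac1T\sum_tu_{it}+\frac{\tau_i}T\Big)\ge\frac1T\sum_tF_i(U_{it}).$$

## 5 General Averaging Windows

An operator may blend averages from several time scales. We now treat such windows for unweighted proportional fairness, that is, $\alpha_i=w_i=1$.

### 5.1 Model

Let $a$ and $b$ be probability sequences on $\{0,1,\dots\}$. Replace (1) by
$$U_{it}=\sum_{s\ge0}a_su_{i,t-s},\qquad V_{it}=\sum_{s\ge0}b_sv_{i,t-s},$$
where $u_{it}=v_{it}=1$ for $t\le0$. We assume that $a$ decays at most exponentially and that $b$ is the shorter window:
$$a_s>0,\qquad \inf_s\frac{a_{s+1}}{a_s}>0,\qquad \Lambda:=\sum_s\frac{b_s}{a_s}<\infty. \tag{8}$$

For a nonnegative sequence $y$ with $y_t=1$ for $t\le0$, define
$$Y_t^s(y)=\sum_{r\ge0}a_{s+r}\,y_{t-r},\qquad \theta_t(y)=\sum_{s\ge0}\frac{b_s}{Y_t^s(y)}.$$
Here $Y_t^s$ is the average in slot $t+s$ of an agent that receives nothing after slot $t$. We write $Y_{it}^s$ and $\theta_{it}$ when $y$ is the sequence received by agent $i$. Finally, define the one-agent constant
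$$C(a,b)=\sup_{M\ge1}\ \limsup_{T\to\infty}\ \sup_{y\in[0,M]^T}\frac1T\sum_ty_t\,\theta_t(y). \tag{9}$$
Since $y_t/Y_t^s\le1/a_s$, we have $C(a,b)\le\Lambda$.

### 5.2 Algorithm & Optimal Factor

> **Algorithm 2: Proportional Fairness with General Windows**
>
> In slot $t$, choose $x_t$ to maximize
> $$\sum_i\sum_{s\ge0}\frac{b_s}{a_s}\ln\Big(1+\frac{a_s\,u_{it}(x)}{Y_{i,t-1}^{s+1}}\Big).$$

**Theorem 3.** *Under (8), Algorithm 2 attains the factor $C(a,b)$, and no smaller factor is attainable. If $a$ is log-convex, meaning that $a_{s+1}/a_s$ is nondecreasing, then*
$$C(a,b)=\sum_{s\ge0}\frac{b_s}{\bar a_s}. \tag{10}$$

**Discussion.** The first statement reduces a game with arbitrarily many agents and arbitrary decision sets to a question about one scalar sequence. The second says that, for log-convex windows, a constant supply is asymptotically the worst such sequence.

Every mixture of exponential windows is log-convex, so (10) covers blends of time scales. A single exponential window has $\bar a_s=\gamma^s$, which recovers (5). For the heavy-tailed window $\bar a_s=\tau/(\tau+s)$ and exponential $b$, the factor is $1+(\sigma-1)/\tau$.

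## 6 Welfare Ratios and the Phase Transition

Criterion (2) is stronger than a comparison of welfare. We now show that its threshold $\lambda=1$ is also the threshold for welfare.

Consider $N$ utility agents with unit weights, the averages (1), and common time constants $2\le\sigma<\tau$. Put
$$\rho=\frac{\ln\gamma}{\ln\delta}\in(0,1).$$
Then $\rho\approx\sigma/\tau$ and $\lambda=\delta^{1-\alpha\rho}$, so $\lambda<1$ exactly when $\alpha\rho<1$.

Welfare is measured in utility units by
$$W_\alpha(U)=f_\alpha^{-1}\Big(\frac1{NT}\sum_{t,i}f_\alpha(U_{it})\Big),\qquad W_\infty(U)=\min_{t,i}U_{it}.$$
In particular, $W_1$ is the Nash welfare. Let $\mathrm{CR}_N(\alpha)$ be the infimum of the numbers $R$ such that, for every $\mathcal X$ and $M$, some informed policy has
$$\limsup_{T\to\infty}\ \sup_{\text{trace, plan}}\frac{W_\alpha(V)}{W_\alpha(U)}\le R .$$
We consider deterministic policies. This loses nothing: the utilities are concave and $W_\alpha$ is concave and monotone, so playing the mean decision of a randomized policy yields at least its expected welfare.

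**Theorem 4.**

*(a) If $\alpha\ge1$ and $\alpha\rho<1$, then $\mathrm{CR}_N(\alpha)\le c^\star$ for all $N$. For Nash welfare,*
$$\frac1{300}\cdot\frac{\tau-1}{\tau-\sigma}\le\sup_N\mathrm{CR}_N(1)\le\frac{\tau-1}{\tau-\sigma}.$$

*(b) Let $1/\rho\le\alpha\le\infty$ and $\kappa=(\alpha\rho-1)/(\alpha-1)$, with $\kappa=\rho$ for $\alpha=\infty$. For fixed $\alpha,\sigma,\tau$ and $N\to\infty$,*
$$\Omega\big(N^\kappa(\log N)^{-1/(\alpha-1)}\big)\le\mathrm{CR}_N(\alpha)\le O(N^\kappa\log N).$$
*The lower bound also holds for policies that know the next $H$ slots exactly, for any fixed $H$.*

**Discussion.** For max-min fairness the ratio is $N^\rho$, up to a logarithm. The policy that achieves (b) is Algorithm 1 with its exponent capped just below $1/\rho\approx\tau/\sigma$, however large the target $\alpha$ is.

A standard argument [25, 26] turns augmentation into a statement with no augmentation at all: on every trace, most time constants are good.

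**Corollary 5.** *Let $\alpha=1$, and suppose that in each slot some decision gives every agent at least $1$. Let $R_k\ge1$ be the ratio between the best clairvoyant Nash welfare and that of informed Algorithm 1, when both use time constant $2^k$. For fixed $K\ge2$ and $M$, uniformly over traces as $T\to\infty$,*
$$\frac1K\sum_{k=1}^K\ln R_k\le\frac{\lceil\log_2K\rceil\ln M+2}{K}+o(1).$$

*Proof.* Let $O_k\in[0,\ln M]$ be the logarithm of the best clairvoyant Nash welfare for time constant $2^k$. Put $m=\lceil\log_2K\rceil$ and $k'=\max\{k-m,0\}$.

Apply Theorem 1 with $\tau=2^k$ and $\sigma=2^{k'}$, so that $c^\star\le1/(1-2^{-m})$. The AM-GM inequality gives $\ln R_k\le O_k-O_{k'}+2^{1-m}+o(1)$. The differences $O_k-O_{k'}$ sum to at most $m\ln M$, and $K2^{1-m}\le2$. ∎

## 7 Conclusions

For every finite $\alpha$, a constant-factor increase in memory gives a fairness guarantee on arbitrary traces whose factor is independent of the size of the system. The optimal factor is approximately $1/(1-\alpha\sigma/\tau)$, for utilities and costs alike, and it is attained by a scheduler that stores one number per agent.

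The constants are exact for criterion (2), in the worst case over the number of agents. For welfare, the bounds are tight up to an absolute constant at $\alpha=1$ and up to logarithms beyond the threshold. The exact welfare ratio remains open, as does the case where the policy's window has finite support.

## References

[1] F. Aslan, G. Iosifidis, J. A. Ayala-Romero, A. Garcia-Saavedra, X. Costa-Perez. Fair Resource Allocation in Virtualized O-RAN Platforms. *POMACS* 8(1), 2024.

[2] T. Si Salem, G. Iosifidis, G. Neglia. Enabling Long-term Fairness in Dynamic Resource Allocation. *POMACS* 6(3), 2022.

[3] A. Sinha, A. Joshi, R. Bhattacharjee, C. Musco, M. Hajiesmaili. No-regret Algorithms for Fair Resource Allocation. *NeurIPS*, 2023.

[4] N. Devanur, K. Jain. Online Matching with Concave Returns. *STOC*, 2012.

[5] S. Banerjee, V. Gkatzelis, A. Gorokh, B. Jin. Online Nash Social Welfare Maximization with Predictions. *SODA*, 2022.

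[6] D. Sleator, R. Tarjan. Amortized Efficiency of List Update and Paging Rules. *Commun. ACM* 28(2), 1985.

[7] F. Kelly, A. Maulloo, D. Tan. Rate Control for Communication Networks: Shadow Prices, Proportional Fairness and Stability. *J. Oper. Res. Soc.* 49(3), 1998.

[8] J. Mo, J. Walrand. Fair End-to-End Window-Based Congestion Control. *IEEE/ACM Trans. Netw.* 8(5), 2000.

[9] P. Viswanath, D. Tse, R. Laroia. Opportunistic Beamforming Using Dumb Antennas. *IEEE Trans. Inf. Theory* 48(6), 2002.

[10] H. Kim, Y. Han. A Proportional Fair Scheduling for Multicarrier Transmission Systems. *IEEE Commun. Lett.* 9(3), 2005.

[11] H. Kushner, P. Whiting. Convergence of Proportional-Fair Sharing Algorithms under General Conditions. *IEEE Trans. Wireless Commun.* 3(4), 2004.

[12] A. Stolyar. On the Asymptotic Optimality of the Gradient Scheduling Algorithm for Multiuser Throughput Allocation. *Oper. Res.* 53(1), 2005.

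[13] M. Andrews, L. Zhang. Scheduling over Nonstationary Wireless Channels with Finite Rate Sets. *IEEE/ACM Trans. Netw.* 14(5), 2006.

[14] E. Altman, K. Avrachenkov, S. Ramanath. Multiscale Fairness and its Application to Resource Allocation in Wireless Networks. *Comput. Commun.* 35(7), 2012.

[15] M. J. Neely. Universal Scheduling for Networks with Arbitrary Traffic, Channels, and Mobility. *IEEE CDC*, 2010.

[16] N. Liakopoulos, A. Destounis, G. Paschos, T. Spyropoulos, P. Mertikopoulos. Cautious Regret Minimization: Online Optimization with Long-Term Budget Constraints. *ICML*, 2019.

[17] M. Braverman, J. Liu, J. Mao, J. Schneider, E. Xue. A New Benchmark for Online Learning with Budget-Balancing Constraints. arXiv:2503.14796, 2025.

[18] B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan, J. Vitter. Load Balancing in the $L_p$ Norm. *FOCS*, 1995.

[19] S. Banerjee, V. Gkatzelis, S. Hossain, B. Jin, E. Micha, N. Shah. Proportionally Fair Online Allocation of Public Goods with Predictions. *IJCAI*, 2023.

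[20] Z. Yang, L. Liao, Y. Gao, C. Kroer. Online Fair Allocation with Best-of-Many-Worlds Guarantees. arXiv:2408.02403, 2024.

[21] Z. Huang, C. S. Lee, X. Shu, Z. Wang. The Long Arm of Nashian Allocation in Online $p$-Mean Welfare Maximization. *ICALP*, 2025.

[22] S. Banerjee, R. N. Deo-Campo Vuong, R. Kleinberg. Water-Filling is Universally Minimax Optimal. arXiv:2603.26893, 2026.

[23] R. Karp, U. Vazirani, V. Vazirani. An Optimal Algorithm for On-line Bipartite Matching. *STOC*, 1990.

[24] T. Kaluza. Über die Koeffizienten reziproker Potenzreihen. *Math. Z.* 28, 1928.

[25] N. Young. The $k$-Server Dual and Loose Competitiveness for Paging. *Algorithmica* 11, 1994.

[26] M. Qiao, G. Valiant. Exponential Weights Algorithms for Selective Learning. *COLT*, 2021.

## Appendix

### A.1 Proof of Theorem 3

**Upper bound.** By (8), there is $\varepsilon>0$ with $Y_t^s\ge a_{s+t}\ge\varepsilon^ta_s$ for all $t\ge1$. For fixed $t$, the series defining $\theta_t$ therefore converges uniformly in $y$.

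Since $Y_{it}^s=a_su_{it}+Y_{i,t-1}^{s+1}$, the objective of Algorithm 2 is increasing in $u_{it}$ with derivative $\theta_{it}$. The proof of Lemma 1 then gives
$$\sum_i\theta_{it}v_{it}\le\sum_i\theta_{it}u_{it}.$$
We also have $U_{i,t+s}\ge Y_{it}^s$ and $U_{it}\ge\bar a_t$. Expanding $V_{it}$ yields
$$\sum_{t,i}\frac{V_{it}}{U_{it}}\le N\sum_t\frac{\bar b_t}{\bar a_t}+\sum_{t,i}\theta_{it}v_{it}\le N\sum_t\frac{\bar b_t}{\bar a_t}+\sum_i\sum_t\theta_{it}u_{it}.$$
Now $\bar b_t/\bar a_t\le\sum_{s\ge t}b_s/a_s\to0$. Applying (9) to each agent bounds the right side by $NT\,(C(a,b)+o(1))$, uniformly over traces and plans.

**Lower bound.** Use the outage trace with any supply $y\in[0,M]^T$, so that utilities are at most $NM$. We have $\sum_iY_{it}^s=NY_t^s(y)$, and $U_{J_t,t+s}=Y_{J_t,t}^s$ for $s\le P$. Since $J_t$ is conditionally uniform on $\mathcal O_t$, Jensen's inequality gives
$$\mathbb E\Big[\frac1{Y_{J_t,t}^s}\Big]\ge\frac{N-P}{N\,Y_t^s(y)}.$$
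Using $y_t/Y_t^s(y)\le1/a_s$ for the omitted terms, we obtain
$$\begin{aligned}
\frac1{NT}\,\mathbb E\sum_{t,i}\frac{V_{it}}{U_{it}}
&\ge\Big(1-\frac PN\Big)\frac1T\sum_{t\le T-P}\ \sum_{s\le P}\frac{b_sy_t}{Y_t^s(y)}\\
&\ge\Big(1-\frac PN\Big)\Big(\frac1T\sum_ty_t\theta_t(y)-\sum_{s>P}\frac{b_s}{a_s}-\frac{P\Lambda}T\Big).
\end{aligned}$$
Let $c<C(a,b)$. Choose $M$ so that the $\limsup$ in (9) exceeds $c$, then take $P$ large, and then $N$ large. For infinitely many $T$ and suitable $y$, the last expression exceeds $c$ by a fixed margin. Hence $c$ is not attainable.

**Log-convex windows.** The choice $y\equiv1$ shows that $C(a,b)\ge\sum_sb_s/\bar a_s$.

For the reverse inequality, fix $s$ and put $k_n=a_{s+n}/a_s$. Define $\mu_1,\mu_2,\dots$ by
$$k_n=\sum_{r=1}^n\mu_rk_{n-r}\qquad(n\ge1). \tag{11}$$
Kaluza's theorem [24] states that log-convexity of $k$ implies $\mu_r\ge0$ for all $r$. Indeed, $\mu_1=k_1>0$, and induction applies to the identity
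$$k_n\mu_{n+1}=\sum_{r=1}^n\mu_r\,(k_{n+1}k_{n-r}-k_nk_{n+1-r}),$$
whose brackets are nonnegative.

Summing (11) over $n$ gives $\sum_r\mu_r=1-a_s/\bar a_s$. Write $Y_t=Y_t^s(y)$. Multiplying (11) by $a_sy_{t-n}$ and summing gives $Y_t=a_sy_t+\sum_r\mu_rY_{t-r}$. Therefore
$$\frac{a_sy_t}{Y_t}=\frac{a_s}{\bar a_s}+\sum_r\mu_r\Big(1-\frac{Y_{t-r}}{Y_t}\Big)\le\frac{a_s}{\bar a_s}+\sum_r\mu_r\ln\frac{Y_t}{Y_{t-r}} .$$
We have $Y_t=\bar a_s$ for $t\le0$, and $Y_t\le M\bar a_s$ for all $t\le T$. The logarithms telescope, so
$$\frac1T\sum_t\frac{y_t}{Y_t}\le\frac1{\bar a_s}+\frac{\ln M}{a_s}\sum_r\mu_r\frac{\min\{r,T\}}T .$$
The last term does not depend on $y$ and tends to zero as $T\to\infty$. The left side is also at most $1/a_s$. Multiply by $b_s$, sum over $s$, and apply dominated convergence using $\Lambda<\infty$. This proves (10). ∎

### A.2 Proof of Theorem 4(a)

**Upper bound.** For $\alpha\ge1$ we have $\sum_{t,i}U_{it}^{1-\alpha}\ge NTM^{1-\alpha}$. Theorem 1 thus gives
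$$\sum_{t,i}U_{it}^{-\alpha}V_{it}\le c_T\sum_{t,i}U_{it}^{1-\alpha},\qquad c_T=c^\star(1+O(1/T)).$$
By (3), $W_\alpha(V)\le c_TW_\alpha(U)$.

**Lower bound for $\alpha=1$.** The constant trace $u_{it}\equiv1$ has ratio $1$, so we may assume $c^\star\ge3$. Let $N=\lfloor c^\star\rfloor-1$ and $L=(\tau+1)N$. Then $c^\star/2\le N\le\tau$. Moreover,
$$\frac\gamma\delta=1+\frac1{\tau(c^\star-1)}\le1+\frac1{\tau N},\qquad\text{so}\qquad\Big(\frac\gamma\delta\Big)^L\le e^2 .$$

Let $\mathcal X$ be the simplex, and divide time into epochs of length $L$. Each epoch has an independent, uniformly random ordering $J_1,\dots,J_N$ of the agents. In slot $k\le N$ of the epoch, each agent $i\in\{J_k,\dots,J_N\}$ has utility $\tau N2^kx_i$. All other utilities are zero. In slot $k$, the plan gives half of the resource to $J_k$ and divides the other half equally among $J_k,\dots,J_N$.

Suppose that $\sum_iU_i\le2N$ at the start of an epoch, as is true initially. After slot $k\le N$ the sum is at most $N2^{k+1}$. At the end of the epoch it is at most $N2^{N+1}\gamma^{\tau N}\le2N$. These bounds therefore hold in every epoch.

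Fix a slot $t$ of an epoch and a rank $j$, and let $k=\min\{t,j\}$. The averages after slot $k$ depend on this epoch's ordering only through $J_1,\dots,J_{k-1}$. Given these, $J_j$ is uniform among the remaining agents. Hence
$$\mathbb E\,U_{J_j,t}\le\frac{\gamma^{t-k}N2^{k+1}}{N-k+1}.$$
The plan has $V_{J_j,t}\ge N2^{t-1}/(N-t+1)$ if $t<j$, and $V_{J_j,t}\ge\delta^{t-j}N2^{j-1}$ if $t\ge j$. By Jensen's inequality,
$$\mathbb E\ln\frac{V_{J_j,t}}{U_{J_j,t}}\ge\mathbf 1\{t\ge j\}\ln(N-j+1)-\ln4-2 .$$
Averaging over $t$ and $j$, for $T$ a multiple of $L$ we get
$$\mathbb E\ln\frac{W_1(V)}{W_1(U)}\ge\frac{\tau}{\tau+1}\cdot\frac{\ln N!}{N}-\ln4-2\ge\ln N-5 .$$
The last step uses $\ln N!\ge N(\ln N-1)$ and $\ln N\le(\tau+1)/2$. Some trace therefore has ratio at least $N/e^5\ge c^\star/300$. ∎

### A.3 Proof of Theorem 4(b)

Put $q=\alpha-1$. For $\alpha=\infty$, read $1/q=0$ and $\alpha/q=1$.

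**Upper bound.** For large $N$, define $\nu\in(1,1/\rho)$ by $1/\nu=\rho+1/\ln N$. Run informed Algorithm 1 with exponent $\nu$. Let $p=\nu-1$, $r=q/p>1$ and $\lambda=\delta\gamma^{-\nu}=\delta^{\nu/\ln N}<1$. Define
$$\xi_{it}=U_{it}^{-\nu}V_{it},\qquad X_t=\frac1N\sum_i\xi_{it},\qquad Q_t=\frac1N\sum_iU_{it}^{-p},\qquad Z_t=\frac1N\sum_iV_{it}^{-p}.$$
All norms below use the uniform probability measure, on slots or on agent-slot pairs as appropriate. In particular, $W_\alpha(U)=1/\|U^{-1}\|_q$.

By (6), Lemma 1 and $u_{it}\le\tau U_{it}$, we have $X_t\le\lambda X_{t-1}+(\tau/\sigma)Q_t$. For $t=1$, the identity $V_{i1}=\delta+v_{i1}/\sigma$ and the bound $\delta\le\gamma\le U_{i1}$ give $X_1\le(1+\tau/\sigma)Q_1$. Hence $X_t\le(2\tau/\sigma)\sum_{s<t}\lambda^sQ_{t-s}$, and
$$\|X\|_r\le A\|Q\|_r,\qquad A=\frac{2\tau}{\sigma(1-\lambda)}=O(\log N). \tag{12}$$

Next, $U^{-p}=\xi^{p/\nu}(V^{-p})^{1/\nu}$ and $p/\nu+1/\nu=1$. Hölder's inequality, first over agents and then over slots, gives $\|Q\|_r\le\|X\|_r^{p/\nu}\|Z\|_r^{1/\nu}$. Jensen's inequality gives $\|Z\|_r\le\|V^{-1}\|_q^p$. Substituting into (12),
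$$\|X\|_r^{1/\nu}\le A\,\|V^{-1}\|_q^{p/\nu}. \tag{13}$$

Finally, $U^{-1}=\xi^{1/\nu}V^{-1/\nu}$ and $\frac1q=\frac1{r\nu}+\frac1{q\nu}$. Since $\xi\ge0$, we also have $\|\xi\|_r\le N^{1-1/r}\|X\|_r$. Hölder's inequality and (13) give
$$\|U^{-1}\|_q\le\|\xi\|_r^{1/\nu}\|V^{-1}\|_q^{1/\nu}\le A\,N^{(1-1/r)/\nu}\,\|V^{-1}\|_q .$$
The exponent of $N$ equals $\kappa+\alpha/(q\ln N)$. Thus $W_\alpha(V)/W_\alpha(U)=O(N^\kappa\log N)$, uniformly in $T$ and $M$.

**Lower bound.** Let $\mathcal X$ be the simplex, and let the policy know the next $H\ge0$ slots. Let $P$ be the largest integer with $\delta^P\ge N^{-\alpha/q}$. Each epoch has $L=1+H+P=O(\log N)$ slots:

- In the first slot, agent $i$ has utility $1+Nx_i$.
- In the next $H$ slots, every agent receives $1$.
- In the last $P$ slots, one agent $J$ receives $0$ and all others receive $1$.

The decision in the first slot does not depend on $J$. We may therefore let $J$ be an agent with the smallest average after that slot. The total utility per slot never exceeds $2N$, so this average is at most $2$. It stays at most $2$ during the next $H$ slots. At the end of the epoch,
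$$U_J\le2\gamma^P\le2\gamma^{-1}N^{-\rho\alpha/q}.$$
This happens for at least one of the $NL$ agent-slot pairs in every epoch. For $T$ a multiple of $L$, it follows that
$$W_\alpha(U)\le2\gamma^{-1}(NL)^{1/q}N^{-\rho\alpha/q}=O\big(N^{-\kappa}(\log N)^{1/q}\big).$$

The plan gives the first slot of each epoch entirely to $J$. During the outage,
$$V_J\ge\frac{N\delta^{H+P}}\sigma\ge\frac{\delta^HN^{-1/q}}\sigma .$$
Every other agent-slot pair has $V_{it}\ge1/\sigma$. At most one agent is in outage in any slot, so $W_\alpha(V)\ge2^{-1/q}\delta^H/\sigma$. Dividing the two estimates proves the lower bound. ∎
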